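\documentclass[12pt,twoside]{article}
\usepackage{amsmath,amssymb,amsthm}
\def\paradot#1{\vspace{1.3ex plus 0.5ex minus 0.5ex}\noindent{\bf{#1.}}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\renewcommand{\proofname}{\bfseries Proof}
\def\eqm{\stackrel{\times}{=}}
\def\leqm{\stackrel{\times}{\leq}}
\def\geqm{\stackrel{\times}{\geq}}
\def\E{{\bf E}}
\def\P{{\bf P}}
\def\X{{\cal X}}
\def\CC{{\cal C}}
\def\lb{\log_2}

\begin{document}

\title{\bf\Large\hrule height5pt \vskip 6mm
The Exact Rate of Future Prediction Errors\\ in Solomonoff Induction
\vskip 6mm \hrule height2pt}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how fast Solomonoff's universal predictor converges.
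Solomonoff proved that its expected errors in a computable environment
$\mu$ form a convergent series. We find the terms and the tails of this
series within constant factors. For a coin, and for every computable $\mu$
whose conditional probabilities stay away from $1$, the expected error after
$n$ observations has the order of the probability that a universal monotone
machine prints exactly $n$ symbols. For every atomless computable $\mu$, the
expected future loss has order $\sum_{t>n}2^{-K'(t)}$, where $K'$ is prefix
complexity relative to the halting problem. Both results hold for every
universal semimeasure, normalized or not. This rate is not optimal. The best
rate of a predictor that dominates Solomonoff's prior is
$\sum_{t>n}2^{-K(t)}$, and a limit computable measure attains it. We also show
that the future loss of Solomonoff's prior has an exact leading constant,
whose mean over all environments under the universal weights is finite.
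\end{abstract}

\newpage
%==============================================================
\section{Introduction}\label{secInt}
%==============================================================

A sequence $\omega_1\omega_2\ldots$ is sampled from an unknown computable
measure $\mu$, and after each symbol we have to give probabilities for the
next one. Solomonoff \cite{Sol64} proposed to use the conditional
probabilities of the universal prior $M$. His main theorem \cite{Sol78} bounds
the sum of all expected errors by $K(\mu)\ln 2+O(1)$, where $K$ is prefix
Kolmogorov complexity. So the errors tend to zero, and one would like to know
the learning curve: how large is the error at time $n$, and how much loss is
still to come?

For deterministic $\mu$ there is an answer. The probability that $M$ gives to
a wrong $n$th symbol has order $2^{-K(n)}$ \cite{Hut07}, so it has no
computable monotone rate of convergence (see also
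\cite[Rem.\,3.57]{Lei16}). Hutter \cite[Sec.\,4]{Hut09} conjectured that lower
bounds of this kind are not artifacts of $M$ being only a semimeasure, and that
they survive normalization. For stochastic $\mu$, Chernov, Hutter and
Schmidhuber \cite{CHS07} set out to quantify the loss that remains once
$x=\omega_1\ldots\omega_n$ has been seen. They bounded it in terms of
$K(\mu|x)+K(n)$, and more finely in terms of a monotone conditional complexity
and the randomness deficiency of $x$. These bounds can be far below $K(\mu)$.
But they contain additive constants, so they do not tend to zero and give no
rate. Later work showed that convergence can fail on individual Martin-L\"of
random sequences \cite{HM07,LH15}, and gave cumulative bounds for selected
bits \cite{BK26}. To our knowledge, the learning curve has been unknown even
for a fair coin.

\paradot{What's new}
Let $q(n)$ be the probability that the universal monotone machine, run on
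random input, prints $n-1$ symbols and never prints an $n$th one. Let $K'$ be
prefix complexity with an oracle for the halting problem. We prove that, within
constant factors,
\[
 \mbox{expected error at time }n\;\approx\; q(n),\qquad
 \mbox{expected loss after time }n\;\approx\;\sum_{t>n}2^{-K'(t)} .
\]
For the logarithmic loss of $M$, the quantity studied in \cite{CHS07}, this
holds in every computable environment and has a short proof
(Theorem~\ref{thm:M}). Our main result (Theorem~\ref{thm:main}) is that in
stochastic environments the same law governs every universal semimeasure, with
or without normalization, and also the squared and Hellinger errors. This
confirms Hutter's conjecture for such environments. It also shows that the
deterministic rate $2^{-K(n)}$ is far too optimistic for them.

It follows that Solomonoff induction does not converge at the best possible
rate. We show that the optimal future loss among all predictors that dominate
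$M$ has order $\sum_{t>n}2^{-K(t)}$, and we construct a measure $\xi\geq M$
that attains it in all computable environments at once
(Theorem~\ref{thm:fast}). Like $M$, it is limit computable. In every atomless
computable environment its future loss is a vanishing fraction of that of any
Solomonoff predictor.

Finally, we ask how the future loss of $M$ depends on the environment. The
dependence reduces asymptotically to a single factor $c_\mu$. Unlike $K(\mu)$,
this factor is bounded on average (Theorem~\ref{thm:const}).

\paradot{Contents}
Sections~\ref{secNot} and~\ref{secSetup} fix the notation and define the
errors and the rates. Section~\ref{secM} treats the logarithmic loss of $M$.
Section~\ref{secMore} states the other three theorems. The properties of $q$
are collected in Section~\ref{secRate}, and the three theorems are proved in
Sections~\ref{secMain}--\ref{secConst}. Section~\ref{secDisc} concludes and
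lists open problems.

%==============================================================
\section{Notation \& Definitions}\label{secNot}
%==============================================================

The standard facts in this section can be found in \cite{LV08,Hut05,DH10}.

\paradot{Strings}
The alphabet $\X$ is finite and contains $0$ and $1$. We write $\ell(x)$ for
the length of $x\in\X^*$, $\epsilon$ for the empty string,
$x_{l:n}=x_l\ldots x_n$ and $x_{<n}=x_{1:n-1}$. The relation $x\sqsubseteq y$
means that $x$ is a prefix of $y$, and $x\sqsubset y$ that it is a proper
prefix. The length of a real interval $I$ is $|I|$.

\paradot{Asymptotic notation}
$f\leqm g$ stands for $f=O(g)$, and $f\eqm g$ for $f\leqm g\leqm f$. Unless we
say otherwise, the hidden constants may depend on the environment and on the
predictor. They never depend on the time $n$.

\paradot{(Semi)measures}
A semimeasure is a function $\pi:\X^*\to[0,1]$ with
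$\sum_{a\in\X}\pi(xa)\le\pi(x)$. It is a measure if equality always holds and
$\pi(\epsilon)=1$. We put $\pi(y|x)=\pi(xy)/\pi(x)$, and
$\pi(B)=\sum_{x\in B}\pi(x)$ for a set $B$ of strings. If $B$ is prefix free,
then $\pi(B)\le1$. The \emph{normalization} of a positive semimeasure $\pi$ is
the measure $\hat\pi$ with
\[
  \hat\pi(a|x)\;=\;\frac{\pi(xa)}{\sum_{b\in\X}\pi(xb)} .
\]
Thus $\hat\pi(a|x)\ge\pi(a|x)$ and $\hat\pi\ge\pi$.

A measure $\mu$ is \emph{atomless} if $\mu(\alpha_{1:n})\to0$ for every
sequence $\alpha$. It is \emph{noisy} if there is a $\delta>0$ such that
$\mu(a|x)\le1-\delta$ for all $a\in\X$ and all $x$ with $\mu(x)>0$. Noisy
measures are atomless. Every i.i.d.\ source that is not deterministic is noisy.

\paradot{Computability}
A real function is \emph{computable} if it can be calculated to any given
precision. It is \emph{enumerable} if it is the pointwise limit of a computable
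nondecreasing sequence of rational functions. It is \emph{limit computable} if
the same holds without monotonicity, or equivalently, if it is computable with
an oracle for the halting problem $0'$.

\paradot{Prefix complexity}
$K(n)$ is the length of a shortest program for $n$ on a universal prefix
machine, and $K'(n)$ is the same with oracle $0'$. $K(\mu)$ is the least
complexity of an index of $\mu$ in a standard list of the enumerable
semimeasures. The \emph{coding theorem} says that for $b\ge0$ with
$\sum_nb(n)<\infty$,
\begin{equation}\label{eq:coding}
 b(n)\leqm2^{-K(n)}\ \mbox{ if $b$ is enumerable},\qquad
 b(n)\leqm2^{-K'(n)}\ \mbox{ if $b$ is limit computable}.
\end{equation}
In particular $2^{-K(n)}\geqm n^{-2}$ for $n\geq1$.

\paradot{Universal semimeasures and the Solomonoff prior}
An enumerable semimeasure $\rho$ is \emph{universal} if $\rho\geqm\nu$ for
every enumerable semimeasure $\nu$. The Solomonoff prior $M(x)$ is the
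probability that a universal monotone machine $U$, reading uniformly random
bits, prints an output that begins with $x$. As usual, $U$ simulates any
monotone machine after reading a code for it. Every enumerable semimeasure is,
on nonempty strings, the output distribution of such a machine \cite{ZL70}.
Hence
\begin{equation}\label{eq:mix}
 \mbox{for every enumerable semimeasure $\nu$ and some $w>0$, \ $M-w\nu$ is a
 semimeasure.}
\end{equation}
This and enumerability are all we use about $M$, so the mixture
$\sum_\nu2^{-K(\nu)}\nu$ would serve equally well. There are universal
semimeasures that are not such mixtures \cite{WSH13}.

%==============================================================
\section{Setup}\label{secSetup}
%==============================================================

\paradot{Instantaneous errors}
The environment $\mu$ is a computable measure, and $\P$ and $\E$ refer to a
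sequence $\omega$ sampled from it. A predictor is a positive semimeasure
$\pi$. Its squared error and its Hellinger error at time $n$ are
\[
 s_n^\pi=\sum_a\big(\pi(a|\omega_{<n})-\mu(a|\omega_{<n})\big)^2,\qquad
 h_n^\pi=\sum_a\Big(\sqrt{\pi(a|\omega_{<n})}-\sqrt{\mu(a|\omega_{<n})}\Big)^2 .
\]
As in \cite{CHS07}, its logarithmic loss from time $l$ to time $n$, given a
past $x$ of length $l-1$ with $\mu(x)>0$, is
\[
 D^\pi_{l:n}(x)\;=\sum_{\ell(y)=n-l+1}\mu(y|x)\ln\frac{\mu(y|x)}{\pi(y|x)} .
\]
It is nondecreasing in $n$, with limit $D^\pi_{l:\infty}(x)$. We have
\begin{equation}\label{eq:chain}
 s_n^\pi\;\le\;4h_n^\pi\;\le\;4D^\pi_{n:n}(\omega_{<n}),\qquad
 D^{\hat\pi}_{n:n}\;\le\;D^{\pi}_{n:n} .
\end{equation}
The middle inequality follows from $-\ln z\ge2-2\sqrt z$, and the other two
are immediate.

\paradot{Expected future loss}
Put $\Lambda^\pi_n(\mu)=\sum_{\ell(x)=n}\mu(x)\ln\frac{\mu(x)}{\pi(x)}$. The
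expected loss at time $n$ and the expected future loss after time $n$ are
\begin{align*}
 e_n^\pi(\mu)&\;=\;\E[D^\pi_{n:n}(\omega_{<n})]
   \;=\;\Lambda^\pi_n(\mu)-\Lambda^\pi_{n-1}(\mu)\;\ge\;0,\\
 L_n^\pi(\mu)&\;=\;\E[D^\pi_{n+1:\infty}(\omega_{1:n})]
   \;=\;\sum_{t>n}e^\pi_t(\mu).
\end{align*}
If $\pi\ge w\mu$, then $0\le\Lambda_n^\pi(\mu)\le\ln w^{-1}$. This is
Solomonoff's bound, and it implies $L_n^\pi(\mu)\to0$.

\paradot{The rates}
We will compare these quantities with the following functions, which do not
involve $\mu$.

\begin{definition}
Let $g(n)=\sum_{\ell(x)=n}M(x)$ and $g(\infty)=\lim_ng(n)$. Put
\[
 q(n)=g(n-1)-g(n),\qquad
 Q(n)=\sum_{t>n}q(t)=g(n)-g(\infty),\qquad
 T(n)=\sum_{t>n}2^{-K(t)} .
\]
\end{definition}

The function $g$ is enumerable and nonincreasing. $Q(n)$ is the probability
that $U$ prints at least $n$ symbols but only finitely many. In
Section~\ref{secRate} we show that $Q(n)\eqm\sum_{t>n}2^{-K'(t)}$ and
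$T(n)=o(Q(n))$.

%==============================================================
\section{Two-Sided Bounds}\label{secM}
%==============================================================

The reason why $q$ appears is the following maximality property. It also shows
that a change of $U$ changes $q$ only by a bounded factor.

\begin{lemma}\label{lem:max}
If $f:\{0,1,2,\ldots\}\to[0,1]$ is enumerable and nonincreasing, then
$f(n-1)-f(n)\leqm q(n)$.
\end{lemma}

\begin{proof}
Let $\nu(0^n)=f(n)$, and let $\nu$ vanish on all other strings. This is an
enumerable semimeasure. By (\ref{eq:mix}), $M-w\nu$ is a semimeasure for some
$w>0$. So its total mass $g(n)-wf(n)$ on strings of length $n$ is
nonincreasing.
\end{proof}

\begin{theorem}\label{thm:M}
For every computable measure $\mu$,
\[
  e_n^M(\mu)\;\eqm\;q(n)\qquad\mbox{and}\qquad L_n^M(\mu)\;\eqm\;Q(n).
\]
The upper bounds hold for every universal semimeasure in place of $M$. The
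lower bounds hold for every past: there is a $c>0$, independent of $\mu$, such
that $D^M_{n:n}(x)\ge c\,q(n)$ whenever $\ell(x)=n-1$ and $\mu(x)>0$.
\end{theorem}

\begin{proof}
Let $\rho$ be universal, and let the positive integer $k$ bound
$\Lambda^\rho_n(\mu)$ for all $n$. The function $1-\Lambda_n^\rho(\mu)/k$ is
nonincreasing and has values in $[0,1]$. It is enumerable because
$\sum_x\mu(x)\ln\mu(x)$ is computable and $\sum_x\mu(x)\ln\rho(x)$ is
enumerable. Lemma~\ref{lem:max} gives $e_n^\rho(\mu)\leqm q(n)$.

For the lower bound, consider the enumerable semimeasure
$\nu(x)=M(x)g(\ell(x))$. For $\ell(x)=n-1$, (\ref{eq:mix}) gives
\[
 M(x)-\sum_aM(xa)\;\ge\;w\Big(\nu(x)-\sum_a\nu(xa)\Big)\;\ge\;wM(x)q(n).
\]
By Jensen's inequality,
$D^M_{n:n}(x)\ge-\ln\sum_aM(a|x)\ge1-\sum_aM(a|x)\ge wq(n)$. The bounds on
$L_n$ follow by summation.
\end{proof}

\begin{corollary}\label{cor:as}
For every computable $\mu$, with probability $1$ and for all large $n$,
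\[
  c\,Q(n)\;\le\;D^M_{n+1:\infty}(\omega_{1:n})\;\le\;2\,Q(n)\,\big(\lb Q(n)\big)^2 .
\]
\end{corollary}

\begin{proof}
The lower bound follows from the last sentence of Theorem~\ref{thm:M}. The
variables $Z_n=D^M_{n+1:\infty}(\omega_{1:n})$ form a nonnegative
supermartingale with $\E[Z_n]\leqm Q(n)$. Let $n_k$ be least with
$Q(n_k)\le2^{-k}$. The maximal inequality gives
$\P[\sup_{n\ge n_k}Z_n>k^22^{-k}]\leqm k^{-2}$. Almost surely only finitely
many of these events occur. Now, given $n$, choose $k$ with
$2^{-k-1}<Q(n)\le2^{-k}$.
\end{proof}

\paradot{The role of the missing mass}
The lower bound just proved charges $M$ for the probability that it gives to no
symbol at all. Solomonoff's own predictor $\hat M$ has no such defect, and in a
deterministic environment it is indeed faster. If $\mu$ is concentrated on a
computable sequence $\alpha$, then $M(\alpha_{1:n})\eqm1$ and
$M(\alpha_{<n}a)\eqm2^{-K(n)}$ for $a\ne\alpha_n$ (see \cite{Hut07} and the
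proof of Lemma~3 in \cite{CHS07}). Therefore
\begin{equation}\label{eq:det}
 e_n^{\hat M}(\mu)\eqm2^{-K(n)}\quad\mbox{and}\quad L_n^{\hat M}(\mu)\eqm T(n)
 \qquad\mbox{for deterministic }\mu .
\end{equation}
One might hope that normalization, or a good choice of the universal
semimeasure, gives the rate (\ref{eq:det}) in general.

%==============================================================
\section{More Bounds and a Faster Predictor}\label{secMore}
%==============================================================

Our main theorem shows that in stochastic environments neither remedy helps.

\begin{theorem}\label{thm:main}
Let $\rho$ be any universal semimeasure, let $\pi$ be $\rho$ or $\hat\rho$, and
let $\mu$ be a computable measure.
\begin{itemize}
\item[$(i)$] If $\mu$ is noisy, then for all sufficiently large $n$
\[
  \E[s_n^\pi]\;\eqm\;\E[h_n^\pi]\;\eqm\;e_n^\pi(\mu)\;\eqm\;q(n).
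\]
\item[$(ii)$] If $\mu$ is atomless, then
\[
  \sum_{t>n}\E[h_t^\pi]\;\eqm\;L_n^\pi(\mu)\;\eqm\;Q(n)\;\eqm\;\sum_{t>n}2^{-K'(t)} .
\]
\end{itemize}
\end{theorem}

By (\ref{eq:det}), the hypotheses on $\mu$ cannot be dropped. The proof shows
that a constant share of the expected error comes from rare large errors. So
the same rates govern decisions.

\begin{corollary}\label{cor:coin}
Let $\X=\{0,1\}$, and let $\mu$ be a coin that shows $1$ with computable
probability $\theta\in(\frac12,1)$. Say that a universal semimeasure $\rho$
guesses wrongly at time $n$ if $\rho(\omega_{<n}0)\ge\rho(\omega_{<n}1)$. For
large $n$, a wrong guess at time $n$ has probability $\eqm q(n)$, and a wrong
guess at some time after $n$ has probability $\eqm Q(n)$.
\end{corollary}

\paradot{The optimal rate}
Solomonoff's bound holds for every predictor that dominates $M$. Among these
predictors, the universal semimeasures and their normalizations are not the
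fastest.

\begin{theorem}\label{thm:fast}
\hfill
\begin{itemize}
\item[$(i)$] Every semimeasure $\pi\geqm M$, effective or not, has
$L_n^\pi(\mu)\geqm T(n)$ for every computable measure $\mu$.
\item[$(ii)$] There is a limit computable measure $\xi\ge M$ with
$L_n^\xi(\mu)\leqm T(n)$ for every computable measure $\mu$.
\end{itemize}
\end{theorem}

Hence $L_n^\xi(\mu)/L_n^{\hat\rho}(\mu)\to0$ for every universal $\rho$ and
every atomless computable $\mu$. The gap is very large. A halting oracle
suffices to run either predictor. For $\xi$, the same oracle computes a bound
on the future loss that tends to zero. For $\hat\rho$ it computes no such
bound, by Lemma~\ref{lem:rate}$(iv)$ below.

\paradot{Dependence on the environment}
The idea behind \cite{CHS07} is that the complexity of $\mu$ should cease to
matter once enough data have been seen. The next theorem gives an asymptotic
form of this idea and shows its limits.

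\begin{theorem}\label{thm:const}
For every computable measure $\mu$ there is a number $c_\mu$ such that
\[
  L_n^M(\mu)\;=\;\big(c_\mu+o(1)\big)\,Q(n).
\]
With $\mu$ ranging over all computable measures,
\[
  \inf_\mu c_\mu>0\qquad\mbox{and}\qquad\sum_\mu2^{-K(\mu)}c_\mu<\infty .
\]
In particular $\lb c_\mu\le K(\mu)+O(1)$. For infinitely many $\mu$ we have
$\lb c_\mu\ge K(\mu)-O(\log K(\mu))$. The constants in the last two statements
do not depend on $\mu$.
\end{theorem}

By contrast, $\sum_\mu2^{-K(\mu)}K(\mu)=\infty$. For an example, take $N=2^k$
and consider the $2^N$ coins whose bias has $N$ binary digits. Most of them
have complexity about $N$. All of them have complexity at most
$N+2\lb k+O(1)$, so the average of their constants $c_\mu$ is only
$O(\log^2N)$.

%==============================================================
\section{Properties of the New Rate}\label{secRate}
%==============================================================

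Output probabilities of machines that need not halt were studied by
Schmidhuber \cite{Sch02}. It is known for several machine models that the
probability of a finite output is random relative to $0'$ \cite{BDC01,BCP17},
and part $(ii)$ of the next lemma is a quantitative relative of this fact. The
relation of $T$ to busy beaver functions is studied in \cite{BS12,And16}.

\begin{lemma}\label{lem:rate}
\hfill
\begin{itemize}
\item[$(i)$] $2^{-K(n)}\leqm q(n)\leqm2^{-K'(n)}$.
\item[$(ii)$] $Q(n)\eqm\sum_{t>n}2^{-K'(t)}$.
\item[$(iii)$] If $b\ge0$ is limit computable and summable, then
$\sum_{t>n}b(t)\leqm Q(n)$.
\item[$(iv)$] If $f$ is limit computable, nonincreasing and tends to $0$, then
$f(n)=o(Q(n))$. In particular $T(n)=o(Q(n))$.
\item[$(v)$] There are infinitely many $n$ with $2^{-K(n)}\le2/n$ and
$q(n)\geqm(\log n)^{-2}$.
\end{itemize}
\end{lemma}

\begin{proof}
$(i)$ The lower bound is Lemma~\ref{lem:max} for $f=T$. The upper bound
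follows from (\ref{eq:coding}), since $q$ is limit computable and summable.

$(ii)$ One direction follows from $(i)$. For the other, give the universal
prefix oracle machine a random input tape. For each $s$, run it on this tape
for $s$ steps, using as oracle the part of $0'$ enumerated within $s$ steps.
Let $Y$ be the supremum of the numbers output in these runs, or $0$ if there
are none. The probability $f(n)$ that $Y>n$ is enumerable and nonincreasing.
If the tape begins with a program that outputs $t$ with the true oracle, then
all but finitely many of the runs output $t$, and so $t\le Y<\infty$. Thus
$\sum_{t>n}2^{-K'(t)}\le f(n)-\lim_mf(m)$, which is $\leqm Q(n)$ by
Lemma~\ref{lem:max}.

$(iii)$ Combine (\ref{eq:coding}) with $(ii)$.

$(iv)$ Part $(iii)$, applied to the differences of $\sqrt f$, gives
$f(n)\leqm Q(n)^2$.

$(v)$ For $k\ge1$ let $n_k$ be the least $n\ge2^k$ with $K(n)\ge k$. Counting
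programs gives $n_k<2^{k+1}$. The relation $n<n_k$ is enumerable. So
Lemma~\ref{lem:max} applies to $f(n)=\sum_{k:\,n<n_k}\frac1{2k^2}$ and gives
$q(n_k)\geqm k^{-2}$.
\end{proof}

In deterministic environments, the errors of $\hat M$ are large only at times
with short descriptions. By $(v)$, this is false for a coin.

%==============================================================
\section{Proof of Theorem~\protect\ref{thm:main}}\label{secMain}
%==============================================================

The upper bounds follow from Theorem~\ref{thm:M} and (\ref{eq:chain}). For the
lower bounds we construct a semimeasure that backs one continuation of a
string and, for the time being, puts no mass on the others. A universal $\rho$
has to back that continuation too. It can still predict well if it covers the
other continuations with mass of its own. When we see it do so, we abandon
those continuations for good and move our unused mass to the one we backed.
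Then $\rho$ has wasted mass and we have not, so this cannot happen often. We
first state what the construction achieves.

\paradot{Bad strings}
A \emph{rule} is a partial computable map $x\mapsto x^+$ such that, for some
constant $\beta>0$ and every $x$ with $\mu(x)>0$,
\[
  x\sqsubset x^+\qquad\mbox{and}\qquad\beta\;\le\;\mu(x^+)/\mu(x)\;\le\;1-\beta .
\]
It is a \emph{one-step rule} if always $\ell(x^+)=\ell(x)+1$. Let
\[
  B_x\;=\;\{ya\;:\;x\sqsubseteq y\sqsubset x^+,\ a\in\X,\ ya\not\sqsubseteq x^+\}
\]
be the set of exits from the path between $x$ and $x^+$. Every infinite
sequence that begins with $x$ has exactly one prefix in $B_x\cup\{x^+\}$. Every
$z$ in this set has $\mu(z)\le(1-\beta)\mu(x)$. Given $\eta>0$, call $x$
\emph{bad} if $\mu(x)>0$ and $\rho(B_x)\le\eta\,\rho(x^+)$.

\begin{lemma}\label{lem:bad}
Fix a computable $\mu$, a rule, a universal $\rho$, and $\eta>0$.
\begin{itemize}
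\item[$(i)$] There is a prefix-free set $S$ of bad strings with
$\mu(\{x\in S:\ell(x)\ge n\})\geqm Q(n)$.
\item[$(ii)$] For a one-step rule, the probability $P_n$ that $\omega_{1:n}$
is bad satisfies $P_n\geqm q(n+1)$ for all large $n$.
\end{itemize}
\end{lemma}

\begin{proof}[\bfseries Proof of Theorem~\ref{thm:main}]
If $x\sqsubseteq y\sqsubset x^+$, then $\sum_b\rho(yb)\ge\rho(x^+)$. So for
bad $x$, and for both choices of $\pi$,
\begin{equation}\label{eq:exits}
 \sum_{ya\in B_x}\pi(a|y)\;\le\;\frac{\rho(B_x)}{\rho(x^+)}\;\le\;\eta,
 \qquad\mbox{whereas}\qquad
 \sum_{ya\in B_x}\mu(a|y)\;\ge\;1-\frac{\mu(x^+)}{\mu(x)} .
\end{equation}

$(i)$ Search for a symbol $a$ with $\mu(a|x)>\frac1{2|\X|}$ and put $x^+=xa$.
Since $\mu$ is noisy, this is a one-step rule for some $\beta$. Take
$\eta=\beta/2$. If $\omega_{<n}$ is bad, then (\ref{eq:exits}) gives
$s_n^\pi\ge\beta^2/(4|\X|)$. By Lemma~\ref{lem:bad}$(ii)$,
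$\E[s^\pi_n]\geqm q(n)$ for large $n$. The other lower bounds follow from
(\ref{eq:chain}).

$(ii)$ To define $x^+$, start with $y=x$ and repeat the following step. Append
to $y$ a symbol $a$ with $\mu(a|y)>\frac1{2|\X|}$. Then try in parallel to
verify $\mu(y)/\mu(x)<\frac12$ and $\mu(y)/\mu(x)>\frac13$. If the former is
verified first, stop and output $y$. The procedure stops because $\mu$ is
atomless, and $\beta:=\frac1{6|\X|}<\mu(x^+)/\mu(x)<\frac12$.

Take $\eta=\frac18$, and write $h(y)$ for the Hellinger error of $\pi$ after
the past $y$. For bad $x$, (\ref{eq:exits}) and the triangle inequality for
the Euclidean norm give
\[
  \sum_{x\sqsubseteq y\sqsubset x^+}h(y)\;\ge\;\Big(\sqrt{1/2}-\sqrt{1/8}\Big)^2\;=\;\frac18 .
\]
Each $y$ in this sum has $\mu(y)\ge\beta\mu(x)$. Different elements of the set
$S$ in Lemma~\ref{lem:bad}$(i)$ contribute different strings $y$. Hence
\[
 \sum_{t>n}\E[h_t^\pi]\;=\sum_{\ell(y)\ge n}\mu(y)h(y)
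 \;\ge\;\frac\beta8\,\mu(\{x\in S:\ell(x)\ge n\})\;\geqm\;Q(n).
\]
Now use (\ref{eq:chain}) and Lemma~\ref{lem:rate}$(ii)$.
\end{proof}

\begin{proof}[\bfseries Proof of Corollary~\ref{cor:coin}]
A wrong guess at time $n$ implies $s_n^{\hat\rho}\ge(\theta-\frac12)^2$, which
gives the upper bounds. For the lower bounds apply Lemma~\ref{lem:bad} with
$x^+=x0$ and $\eta=1$.
\end{proof}

\paradot{Interval processes}
It remains to prove Lemma~\ref{lem:bad}. An \emph{interval process} enumerates
a tree of \emph{nodes}. A node is a string $x$ with $\mu(x)>0$, together with
a nonempty half-open interval $I_x\subseteq[0,1)$ with computable endpoints.
The root is $\epsilon$, with $I_\epsilon=[0,1)$. The process is specified by
two enumerable conditions on nodes, one for splitting and one for diverting.
At every node we try to verify both in parallel, and act on the one that is
verified first.
\begin{itemize}
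\item If $x$ is \emph{split}, its children are the strings
$z\in B_x\cup\{x^+\}$ with $\mu(z)>0$. Their intervals partition $I_x$ and
have lengths $|I_x|\,\mu(z)/\mu(x)$. The leftmost interval goes to $x^+$, and
the others follow in lexicographic order.
\item If $x$ is \emph{diverted}, its only child is $x^+$, with $I_{x^+}=I_x$.
\item If neither condition holds, then $x$ has no children and is called
\emph{stuck}.
\end{itemize}
If neither of two nodes descends from the other, then their strings are
incomparable and their intervals are disjoint. In particular, the stuck nodes
form a prefix-free set. The nodes whose intervals contain a point $u\in[0,1)$
form the \emph{path of $u$}. It is infinite or ends in a stuck node. Let $N(u)$
be the number of diverted nodes on it.

\begin{claim}\label{cl:proc}
Consider interval processes that depend effectively on a parameter $k\ge1$.
There is a constant $C$, independent of $k$, such that in the $k$th process:
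\begin{itemize}
\item[$(a)$] $|I_x|\le Ck^2\rho(x^+)$ for every node $x$;
\item[$(b)$] $\sum_{x\ \mathrm{diverted}}\rho(B_x)\le1$;
\item[$(c)$] $\mu(x)\ge\beta^{N(u)}|I_x|$ for every node $x$ and every $u\in I_x$.
\end{itemize}
\end{claim}

\begin{proof}
$(a)$ For every node $x$, stuck or not, let $I_x^+$ be the leftmost half-open
part of $I_x$ of length $|I_x|\,\mu(x^+)/\mu(x)$. For a string $y$, let $W(y)$
be the union of the $I_x^+$ over all nodes $x$ with $y\sqsubseteq x^+$. Let
$\nu_k(y)$ be the Lebesgue measure of $W(y)$. This function is enumerable,
uniformly in $k$.

Clearly $W(ya)\subseteq W(y)$. Suppose that $u\in I_x^+\cap I_z^+$, where $z$
comes after $x$ on the path of $u$. Whether $x$ was split or diverted, its
successor on this path is $x^+$. So $x^+\sqsubseteq z^+$. It follows that the
sets $W(ya)$, $a\in\X$, are disjoint, and $\nu_k$ is a semimeasure. Now $\rho$
dominates $\sum_k\nu_k/(2k^2)$, and $\nu_k(x^+)\ge\beta|I_x|$.

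$(b)$ All descendants of a diverted node $x$ extend $x^+$. So the sets $B_x$
of the diverted nodes are disjoint, and their union is prefix free.

$(c)$ The ratio $\mu(x)/|I_x|$ is $1$ at the root. A split preserves it, and a
diversion multiplies it by at least $\beta$.
\end{proof}

\begin{proof}[\bfseries Proof of Lemma~\ref{lem:bad}$(i)$]
We use the conditions
\[
 \mbox{split if }\ \inf I_x<g(\ell(x)+1),\qquad
 \mbox{divert if }\ \rho(B_x)>2^{-k}|I_x| .
\]
(An enumerable threshold is also used to place mass in the counterexamples of
\cite{HM07,LH15}.) Fix $k$ with $Ck^22^{-k}\le\eta$, and let $S$ be the set of
stuck nodes. They are bad, because by Claim~\ref{cl:proc}$(a)$ they satisfy
$\rho(B_x)\le2^{-k}|I_x|\le\eta\rho(x^+)$. By Claim~\ref{cl:proc}$(b)$,
\begin{equation}\label{eq:N}
 \int_0^1N(u)\,du\;=\sum_{x\ \mathrm{diverted}}|I_x|\;\le\;2^k .
\end{equation}
We also need to know that the diversions do not concentrate near $g(\infty)$.
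The function $n\mapsto2^{-k}\int_0^{g(n)}N(u)\,du$ is enumerable and
nonincreasing, with values in $[0,1]$. By Lemma~\ref{lem:max} there is a $J>0$
with
\begin{equation}\label{eq:J}
 \int_{g(n+1)}^{g(n)}N(u)\,du\;\le\;J\,q(n+1)\qquad\mbox{for all }n\ge0 .
\end{equation}
Call $u$ \emph{light} if $N(u)\le2J$. By (\ref{eq:J}) and Markov's inequality,
the light points fill at least half of $(g(n+1),g(n))$, and at least half of
$(g(\infty),g(n))$.

Let $u\in(g(\infty),g(n))$ be light. If its path were infinite, it would
contain infinitely many split nodes. Each split shrinks the interval by a
factor of $1-\beta$ or less, so $\inf I_x\to u$ along the path. But
$g(\ell(x)+1)\to g(\infty)<u$, so the splitting condition eventually fails, a
contradiction. Thus the path ends in some $x\in S$. We have $\ell(x)\ge n$,
because every shorter node $z$ on the path satisfies the splitting condition:
\begin{equation}\label{eq:early}
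  \inf I_z\;\le\;u\;<\;g(n)\;\le\;g(\ell(z)+1).
\end{equation}
The intervals of the nodes $x$ obtained in this way have total length at least
$Q(n)/2$. By Claim~\ref{cl:proc}$(c)$, these nodes have total $\mu$-measure at
least $\beta^{2J}Q(n)/2$.
\end{proof}

Part $(ii)$ of Lemma~\ref{lem:bad} is the combination of the next two claims.
In both, the rule is a one-step rule, and so $\mu(x)\le(1-\beta)^{\ell(x)}$.

\begin{claim}\label{cl:first}
$q(n+1)\leqm P_n+2^{-K(n)}$.
\end{claim}

\begin{proof}
We keep the process just used. Let $\delta_n=\beta^{-2J}(1-\beta)^n$. The
light points $u$ with $g(n+1)+\delta_n\le u<g(n)$ have measure at least
$q(n+1)/2-\delta_n$. By (\ref{eq:early}), the path of such a point reaches a
node $x$ of length $n$. Claim~\ref{cl:proc}$(c)$ gives $|I_x|\le\delta_n$, so
$\inf I_x\ge g(n+1)$. Therefore $x$ is stuck or diverted.

The stuck nodes that arise in this way are bad, so their intervals have total
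length at most $\beta^{-2J}P_n$. Let $b(n)$ be the total length of the
intervals of all diverted nodes of length $n$. We have shown
\[
  q(n+1)/2\;\le\;\beta^{-2J}P_n+b(n)+\delta_n .
\]
The function $b$ is enumerable, and it is summable by (\ref{eq:N}). So
$b(n)\leqm2^{-K(n)}$. Also $\delta_n\leqm2^{-K(n)}$.
\end{proof}

The term $2^{-K(n)}$ leaves open that $\rho$ protects a few particular times.
We exclude this with a second process, which uses each piece of mass up to
$2^k$ times. Protecting time $n$ then costs $\rho$ more than the coding theorem
allows. The amplification is in the spirit of Ku\v cera and Slaman
\cite{KS01}.

\begin{claim}\label{cl:second}
$P_n\geqm2^{-K(n)}$ for all large $n$.
\end{claim}

\begin{proof}
Enumerate the halting programs $p_1,p_2,\ldots$ of the universal prefix
machine without repetition, and let $n_i$ be the number that $p_i$ outputs.
Put $\Omega_i=\sum_{j\le i}2^{-\ell(p_j)}$ and $\Omega=\lim_i\Omega_i\le1$. For
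the parameter $k$ define the open sets
\[
 A_i\;=\;\{u\in(0,1)\;:\;2^k\Omega_{i-1}<u+j<2^k\Omega_i\ \mbox{ for some integer }j\}.
\]
Every $u$ lies in at most $2^k$ of them. We use the enumerable conditions
\begin{itemize}
\item[] split if for some $i$ with $n_i>\ell(x)$, the set $A_i$ meets the
interior of $I_x$;
\item[] divert if for some $i$ with $n_i=\ell(x)$, the set $A_i$ contains the
closure of $I_x$.
\end{itemize}
Different diverted nodes on the path of $u$ have different lengths. So they are
diverted for different indices $i$, each with $u\in A_i$. Hence $N(u)\le2^k$.
By Claim~\ref{cl:proc}$(c)$, every node of length $n$ has
$|I_x|\le\delta'_n:=\beta^{-2^k}(1-\beta)^n$.

Choose $i_0\geq1$ with $2^k(\Omega-\Omega_{i_0})<1$. The sets $A_i$ with
$i>i_0$ are pairwise disjoint, and each is a union of at most two intervals of
total length $2^{k-\ell(p_i)}$. Let $n>\max_{j\le i_0}n_j$, and let $p_i$ be a
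shortest program for $n$. Then $i>i_0$. Take $u\in A_i$ at distance greater
than $\delta_n'$ from the boundary of $A_i$. Every node of length less than
$n$ on the path of $u$ satisfies the splitting condition, so the path reaches
a node $x$ of length $n$. The closure of $I_x$ lies in $A_i$. Every $j$ with
$n_j>n$ has $j>i_0$ and $j\ne i$, so $A_j$ misses $I_x$. Thus $x$ is diverted.
For each $k$ and all large $n$ we conclude that
\begin{equation}\label{eq:much}
 \sum_{x\ \mathrm{diverted},\ \ell(x)=n}|I_x|
 \;\ge\;2^{k-K(n)}-4\delta_n'\;\ge\;2^{k-1-K(n)} .
\end{equation}

Let $b_k(n)$ be the sum of $\rho(B_x)$ over the same nodes. It is enumerable,
uniformly in $k$, and $\sum_nb_k(n)\le1$ by Claim~\ref{cl:proc}$(b)$. Applying
(\ref{eq:coding}) to $\sum_kb_k(n)/k^2$ gives $b_k(n)\le C'k^22^{-K(n)}$, with
$C'$ independent of $k$. By Claim~\ref{cl:proc}$(a)$, a node that is not bad
has $|I_x|\le Ck^2\rho(B_x)/\eta$. So such nodes contribute at most
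$CC'k^42^{-K(n)}/\eta$ to the sum in (\ref{eq:much}).

Now fix $k$ with $CC'k^4/\eta\le2^{k-2}$. For large $n$, the bad nodes
contribute at least $2^{k-2-K(n)}$ to that sum. By
Claim~\ref{cl:proc}$(c)$, $P_n\ge\beta^{2^k}2^{k-2-K(n)}$.
\end{proof}

This completes the proofs of Lemma~\ref{lem:bad} and Theorem~\ref{thm:main}.

%==============================================================
\section{Proof of Theorem~\protect\ref{thm:fast}}\label{secFast}
%==============================================================

Normalization is one way to turn $M$ into a measure. Limit computable
completions of another kind come from reflective oracles \cite{LTF16}. We
choose the completion that minimizes a weighted total loss over all
environments. The minimal value turns out to be enumerable, and this gives the
rate $T$. Two preparations are needed.

\begin{lemma}\label{lem:affine}
Let $\bar\mu=\sum_{j=1}^rp_j\mu_j$ be a mixture of computable measures with
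positive rational weights, and let $\pi\geqm M$ be a semimeasure. Then
\[
 0\;\le\;\sum_jp_jL_n^\pi(\mu_j)-L_n^\pi(\bar\mu)\;\leqm\;T(n).
\]
\end{lemma}

\begin{proof}
We have
\[
 \sum_jp_j\Lambda_n^\pi(\mu_j)-\Lambda_n^\pi(\bar\mu)
 \;=\;\sum_jp_j\sum_{\ell(x)=n}\mu_j(x)\ln\frac{\mu_j(x)}{\bar\mu(x)} .
\]
This is the mutual information between the index $j$ and the first $n$
symbols. It is computable, nondecreasing in $n$, and at most $\ln r$. Apply
(\ref{eq:coding}) to its increments.
\end{proof}

Call a measure \emph{rational} if its values are positive rationals that an
algorithm outputs exactly. For every computable $\mu$ there is a rational
measure $\tilde\mu>\mu/2$. Indeed, given $\tilde\mu(x)>\mu(x)/2$, we can search
for rationals $\tilde\mu(xa)>\mu(xa)/2$ with sum $\tilde\mu(x)$. Note that
$\tilde\mu$ is the even mixture of the computable measures $\mu$ and
$2\tilde\mu-\mu$.

\begin{proof}[\bfseries Proof of Theorem~\ref{thm:fast}$(i)$]
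Let $a(x)$ be the first symbol with $\tilde\mu(a|x)\le\frac12$. Let $\nu_t$ be
the measure that draws $t$ symbols from $\mu$ and from then on extends the
current string $z$ by $a(z)$. For some $w>0$ we have
$\pi\ge w\sum_t2^{-K(t)}\nu_t$.

Fix $x$ of length $n$ with $\mu(x)>0$. For $m>n$, let $E_m$ be the set of
strings $z\sqsupseteq x$ of length $2m$ with $z_j=a(z_{<j})$ for all $j>m$. Put
$p=\mu(E_m)/\mu(x)$ and $r=\pi(E_m)/\pi(x)$. Since
$\mu(E_m)\le2\tilde\mu(E_m)\le2^{1-m}$, we have $p\to0$ as $m\to\infty$. Since
$\nu_t(E_m)=\mu(x)$ for $n<t\le m$, we have
$r\ge w\,(T(n)-T(m))\,\mu(x)/\pi(x)$. The log-sum inequality gives
\[
 D^\pi_{n+1:2m}(x)\;\ge\;p\ln\frac pr+(1-p)\ln\frac{1-p}{1-r}
 \;\ge\;p\ln p+(1-p)\ln(1-p)+(1-p)r .
\]
In the limit, $D^\pi_{n+1:\infty}(x)\ge wT(n)\mu(x)/\pi(x)$. Now average over
$x$, and use $\sum_{\ell(x)=n}\mu(x)^2/\pi(x)\ge1$, which follows from the
Cauchy--Schwarz inequality.
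\end{proof}

\begin{proof}[\bfseries Proof of Theorem~\ref{thm:fast}$(ii)$]
Read the output of the $i$th program, $i\ge1$, as a list of tables. The $t$th
table is to give positive rational values $\mu_i(x)$ for $x\in\X^t$, such that
the tables so far obey the equations of a measure. Stop the program at the
first violation. Let $R$ be the enumerable set of pairs $(i,t)$ for which a
correct $t$th table appears. If missing values are read as $0$, the $\mu_i$ are
uniformly enumerable semimeasures. So $M\ge w2^{-i}\mu_i$ for a fixed $w>0$.

Let $\CC$ be the convex set of all measures $\xi\ge M$. It contains $\hat M$.
For $\xi\in\CC$ put
\[
  F(\xi)\;=\sum_{(i,t)\in R}2^{-i}\,e_t^\xi(\mu_i).
\]
All terms are nonnegative. For fixed $i$, the $e_t^\xi(\mu_i)$ add up to
$\sup_{t:(i,t)\in R}\Lambda_t^\xi(\mu_i)$ (or to $0$ if there is no such $t$).
This is convex in $\xi$ and at most $\ln(2^i/w)$. So $F$ is finite and convex
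on $\CC$. For every $t$, some program prints exactly $t$ tables, and its
contribution is strictly convex in the values of $\xi$ on $\X^t$. Hence $F$ is
strictly convex and has at most one minimizer.

Let $M_n(x)$ be computable positive rationals that increase to $M(x)$. Let
$\CC_n$ be the set of measures with $\xi(x)\ge M_n(x)$ whenever $\ell(x)\le n$.
Let $F_n$ be the part of the sum $F$ over the pairs $(i,t)$ that have $t\le n$
and are enumerated within $n$ steps. Put $V_n=\min_{\CC_n}F_n$. The function
$F_n$ depends only on the values of $\xi$ on $\X^n$. These values range over a
nonempty rational polytope on which all coordinates are positive. So $V_n$ is
computable, and we can compute measures $\xi_n\in\CC_n$ with
$F_n(\xi_n)\le V_n+1/n$. The sets $\CC_n$ decrease to $\CC$ and the $F_n$
increase to $F$. Therefore $V_n$ increases to a limit $V\le\inf_\CC F$.

The set of measures is compact under pointwise convergence. Let $\xi$ be any
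limit point of $(\xi_n)$. Then $\xi\in\CC$. For $m\le n$ we have
$F_m(\xi_n)\le V+1/n$, so $F_m(\xi)\le V$ by continuity. Hence $F(\xi)=V$, and
$\xi$ is the unique minimizer. It follows that $\xi_n\to\xi$, so $\xi$ is limit
computable.

Suppose that $\mu_i$ is a rational measure. Since $F_n$ has no terms with
$t>n$, and $\xi\in\CC_n$,
\[
 2^{-i}L_n^\xi(\mu_i)\;\le\;F(\xi)-F_n(\xi)\;\le\;V-V_n
 \;=\;\sum_{t>n}(V_t-V_{t-1})\;\leqm\;T(n),
\]
where the last step is (\ref{eq:coding}). For an arbitrary computable $\mu$,
Lemma~\ref{lem:affine} gives
$\frac12L_n^\xi(\mu)\le L_n^\xi(\tilde\mu)+O(T(n))\leqm T(n)$.
\end{proof}

%==============================================================
\section{Proof of Theorem~\protect\ref{thm:const}}\label{secConst}
%==============================================================

\paradot{Existence of the limit}
We use two known results. Let $a_n\to a$ and $b_n\to b$ be bounded, computable,
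strictly increasing sequences of rationals.
\begin{itemize}
\item If $a$ is Martin-L\"of random and $a-a_n=O(b-b_n)$, then $b$ is
Martin-L\"of random (Solovay; see \cite[Ch.\,9]{DH10}).
\item If $b$ is Martin-L\"of random, then $(a-a_n)/(b-b_n)$ has a finite limit
(Barmpalias and Lewis-Pye \cite{BL17}; see also \cite{Mil17}).
\end{itemize}
Both relativize, and we apply them relative to $0'$. The series $\sum_tq(t)$
and $\sum_te_t^M(\mu)$ have terms that are computable from $0'$. We may replace
their $t$th terms by positive rationals within distance $2^{-t}q(t)$, since
this changes the tails only by $o(Q(n))$. The halting probability of the
universal prefix machine with oracle $0'$ is random relative to $0'$. It is the
sum of a series of positive rationals computable from $0'$, whose tails are
$O(Q(n))$ by Lemma~\ref{lem:rate}$(iii)$. By the first result, the sum of the
modified $q$-series is random relative to $0'$. By the second,
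$c_\mu=\lim_nL_n^M(\mu)/Q(n)$ exists. Theorem~\ref{thm:M} gives
$c_\mu\ge c>0$.

\paradot{The average}
The measure $\xi$ of Theorem~\ref{thm:fast} converges so much faster than $M$
that it can stand in for the unknown $\mu$. This gives a bound that is uniform
in $\mu$.

\begin{claim}\label{cl:unif}
There is a constant $C$ such that $c_\mu\le C/w$ for every computable measure
$\mu$ and every $w>0$ with $M\ge w\mu$.
\end{claim}

\begin{proof}
On the convex set where $0\le r\le y\le1$ and $y>0$, consider
\[
  \Phi(r,y)\;=\;3y-2y\ln y-r\ln r-r\ln y .
\]
We have $\Phi_y=1-2\ln y-r/y\ge0$. For $r>0$ we have $\Phi_{rr}=-1/r<0$, and
the Hessian has determinant $2(y-r)/(ry^2)\ge0$. So $\Phi$ is concave, and
nondecreasing in $y$.

Put $r(x)=w\mu(x)/\xi(x)$ and $y(x)=M(x)/\xi(x)$. These points lie in the
domain of $\Phi$, and
\[
 \sum_a\xi(a|x)\,r(xa)=r(x),\qquad\sum_a\xi(a|x)\,y(xa)\le y(x).
\]
By Jensen's inequality and monotonicity, the following two sums are
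nonincreasing in $n$:
\begin{align*}
 \phi(n)\;:=\sum_{\ell(x)=n}\xi(x)\,\Phi(0,y(x))&\;\in\;[0,3],\\
 \sum_{\ell(x)=n}\xi(x)\,\Phi(r(x),y(x))
 &\;=\;\phi(n)-2w\Lambda_n^\xi(\mu)+w\Lambda_n^M(\mu)-w\ln w .
\end{align*}
The identity uses $-r\ln r-r\ln y=-2r\ln r+r\ln(r/y)$. Consequently
\[
  wL_n^M(\mu)\;\le\;2wL_n^\xi(\mu)+\phi(n)-\lim_m\phi(m).
\]
The function $\phi$ is limit computable and does not depend on $\mu$ or $w$.
By Lemma~\ref{lem:rate}$(iii)$, $\phi(n)-\lim_m\phi(m)\le CQ(n)$ for a fixed
$C$. Moreover $L_n^\xi(\mu)\leqm T(n)=o(Q(n))$. Divide by $Q(n)$ and let
$n\to\infty$.
\end{proof}

There is a $w_0>0$ with $M\ge w_0\sum_\mu2^{-K(\mu)}\mu$. Let $\cal F$ be a
nonempty finite set of computable measures. Put
$W=\sum_{\mu\in\cal F}2^{-K(\mu)}$ and
$\bar\mu=W^{-1}\sum_{\mu\in\cal F}2^{-K(\mu)}\mu$, so that
$M\ge w_0W\bar\mu$. By Lemma~\ref{lem:affine}, $T=o(Q)$, and
Claim~\ref{cl:unif},
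\[
  \sum_{\mu\in\cal F}2^{-K(\mu)}c_\mu\;=\;Wc_{\bar\mu}\;\le\;C/w_0 .
\]
The bound does not depend on $\cal F$, so the whole sum is finite.

\paradot{Large constants}
For a binary string $\sigma$ of length $j\ge1$, let $0.\sigma$ be the
corresponding dyadic fraction, and put
\[
 f_\sigma(n)\;=\;\min\big\{1,\max\{0,\,2^j(g(n)-0.\sigma)\}\big\}.
\]
Let $\nu(x)=M(x)f_\sigma(\ell(x))$ if $x$ begins with $0^j1\sigma$ for such a
$\sigma$, and $\nu(x)=M(x)$ otherwise. This is an enumerable semimeasure. Let
$w$ be its weight in (\ref{eq:mix}).

For each $j$ choose $\sigma$ with $0.\sigma\le g(\infty)<0.\sigma+2^{-j}$. Then
$f_\sigma(n-1)-f_\sigma(n)=2^jq(n)$ for large $n$. Let $\mu$ produce
$0^j1\sigma$ and then uniformly random symbols. The lower-bound computation in
the proof of Theorem~\ref{thm:M}, with the present $\nu$, gives
$e_n^M(\mu)\ge w2^jq(n)$ for large $n$. Thus $c_\mu\ge w2^j$, while
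$K(\mu)\le j+2\lb j+O(1)$. This completes the proof of
Theorem~\ref{thm:const}.\qed

%==============================================================
\section{Discussion}\label{secDisc}
%==============================================================

\paradot{Conclusion}
Normalized Solomonoff induction converges at different speeds on deterministic
and on stochastic data. Its expected future loss has order
$\sum_{t>n}2^{-K(t)}$ in deterministic environments and order
$\sum_{t>n}2^{-K'(t)}$ in atomless ones. In noisy environments each single
expected error has order $q(n)$. No choice of universal semimeasure changes
the stochastic rates. Yet the slowdown is not forced by universality, since a
different completion of $M$ has the deterministic rate everywhere.

\paradot{Early and late times}
The posterior bounds of \cite{CHS07} describe how the future loss falls from
about $K(\mu)$ as the data reveal the environment. Our bounds describe its
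subsequent approach to zero. The constants in Theorem~\ref{thm:main} depend on
$\mu$ and $\rho$, and we have not tried to optimize them.

\paradot{More open problems}
We have not determined the rate of $\hat M$ for measures that have atoms but
are not deterministic. We do not know whether the lower constant in
Theorem~\ref{thm:main}$(ii)$ can be chosen independently of $\mu$ in the limit
$n\to\infty$, as it can for the logarithmic loss of $M$. The environments with
large $c_\mu$ that we constructed contain digits of $g(\infty)$, which suggests
looking for a formula for $\lb c_\mu$ in terms of the information that $\mu$
carries about this number. Finally, it would be useful to have a completion of
$M$ with the optimal rate that is given by a formula as simple as
normalization.

\begin{small}
\begin{thebibliography}{WSH13}

\bibitem[And16]{And16}
M.~Andreev. Busy beavers and Kolmogorov complexity.
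In {\em Proc.\ Computability in Europe}, 2016. arXiv:1703.05170.

\bibitem[BCP17]{BCP17}
G.~Barmpalias, D.~Cenzer, and C.~P. Porter.
Random numbers as probabilities of machine behavior.
{\em Theoretical Computer Science}, 673, 2017. arXiv:1605.05838.

\bibitem[BDC01]{BDC01}
V.~Becher, S.~Daicz, and G.~Chaitin. A highly random number.
In {\em Combinatorics, Computability and Logic}. Springer, 2001.

\bibitem[BK26]{BK26}
B.~Bauwens and G.~Kuznetsov.
Solomonoff induction of selected bits and online classification.
arXiv:2610.18632, 2026.

\bibitem[BL17]{BL17}
G.~Barmpalias and A.~Lewis-Pye. Differences of halting probabilities.
{\em Journal of Computer and System Sciences}, 89, 2017. arXiv:1604.00216.

\bibitem[BS12]{BS12}
L.~Bienvenu and A.~Shen. Random semicomputable reals revisited.
In {\em Computation, Physics and Beyond}. Springer, 2012. arXiv:1110.5028.

\bibitem[CHS07]{CHS07}
A.~Chernov, M.~Hutter, and J.~Schmidhuber.
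Algorithmic complexity bounds on future prediction errors.
{\em Information and Computation}, 205(2):242--261, 2007.

\bibitem[DH10]{DH10}
R.~Downey and D.~Hirschfeldt.
{\em Algorithmic Randomness and Complexity}. Springer, 2010.

\bibitem[HM07]{HM07}
M.~Hutter and An.~Muchnik.
On semimeasures predicting Martin-L\"of random sequences.
{\em Theoretical Computer Science}, 382(3):247--261, 2007.

\bibitem[Hut05]{Hut05}
M.~Hutter. {\em Universal Artificial Intelligence}. Springer, 2005.

\bibitem[Hut07]{Hut07}
M.~Hutter. On universal prediction and Bayesian confirmation.
{\em Theoretical Computer Science}, 384(1):33--48, 2007.

\bibitem[Hut09]{Hut09}
M.~Hutter. Open problems in universal induction \& intelligence.
{\em Algorithms}, 2(3):879--906, 2009.

\bibitem[KS01]{KS01}
A.~Ku\v cera and T.~Slaman. Randomness and recursive enumerability.
{\em SIAM Journal on Computing}, 31(1):199--211, 2001.

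\bibitem[Lei16]{Lei16}
J.~Leike. {\em Nonparametric General Reinforcement Learning}.
PhD thesis, Australian National University, 2016. arXiv:1611.08944.

\bibitem[LH15]{LH15}
T.~Lattimore and M.~Hutter.
On Martin-L\"of (non-)convergence of Solomonoff's universal mixture.
{\em Theoretical Computer Science}, 588:2--15, 2015.

\bibitem[LTF16]{LTF16}
J.~Leike, J.~Taylor, and B.~Fallenstein.
A formal solution to the grain of truth problem.
In {\em Proc.\ Uncertainty in Artificial Intelligence}, 2016.

\bibitem[LV08]{LV08}
M.~Li and P.~Vit\'anyi.
{\em An Introduction to Kolmogorov Complexity and Its Applications}.
Springer, 3rd edition, 2008.

\bibitem[Mil17]{Mil17}
J.~S. Miller.
On work of Barmpalias and Lewis-Pye: a derivation on the d.c.e.\ reals.
In {\em Computability and Complexity}. Springer, 2017.

\bibitem[Sch02]{Sch02}
J.~Schmidhuber. Hierarchies of generalized Kolmogorov complexities and
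nonenumerable universal measures computable in the limit.
{\em International Journal of Foundations of Computer Science},
13(4):587--612, 2002.

\bibitem[Sol64]{Sol64}
R.~J. Solomonoff. A formal theory of inductive inference, parts 1 and 2.
{\em Information and Control}, 7:1--22 and 224--254, 1964.

\bibitem[Sol78]{Sol78}
R.~J. Solomonoff.
Complexity-based induction systems: comparisons and convergence theorems.
{\em IEEE Transactions on Information Theory}, 24(4):422--432, 1978.

\bibitem[WSH13]{WSH13}
I.~Wood, P.~Sunehag, and M.~Hutter. (Non-)equivalence of universal priors.
In {\em Algorithmic Probability and Friends}. Springer, 2013. arXiv:1111.3854.

\bibitem[ZL70]{ZL70}
A.~K. Zvonkin and L.~A. Levin. The complexity of finite objects and the
development of the concepts of information and randomness by means of the
theory of algorithms. {\em Russian Mathematical Surveys}, 25(6):83--124, 1970.

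\end{thebibliography}
\end{small}

\end{document}
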